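# Universal Portfolios with Transaction Costs Are as Hard as Learning Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a polynomial-time trader can compete with the best constant rebalanced portfolio when trades pay a fixed commission $c$, a case left open by Kalai and Vempala. For every $c\in(0,1/2]$, we prove that this is possible if and only if $k$-juntas on $d$ bits can be learned online and agnostically in time polynomial in $d$ and $2^k$. Hence it is impossible unless learning parity with noise in dimension $m$ can be solved in time $2^{O(\sqrt m)}$. Under the sparse parity conjecture, the time needed to reach regret $\varepsilon$ per round on $n$ assets is $n^{\Theta(\log(1/\varepsilon)/\log(1/c))}$ for small $\varepsilon\ge 1/n$.

## 1 Introduction

An investor who knows nothing about the market can still match the growth rate of the best constant rebalanced portfolio (CRP) in hindsight. Cover's universal portfolio [7] does so on $n$ assets over $T$ rounds with regret $O(n\log T)$. Blum and Kalai [3] showed that the guarantee survives when the investor and the CRP both pay a percentage commission. Both methods average over all portfolios, and the direct implementation takes time exponential in $n$.

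Without commissions, the computational problem is well understood. Kalai and Vempala [13] implemented Cover's method in polynomial time. Much faster algorithms are now available, with regret $O(\sqrt{nT\log n})$ [15] and $O(n\log(T+n))$ [10].

All of these rely on the concavity of a CRP's log-wealth in its weights. Commissions destroy that property, and [13] left the case of transaction costs open. Efficient methods that take commissions into account, such as [8, 17], analyze a convex penalty in their place. To our knowledge, no polynomial-time algorithm with regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ is known in the Blum–Kalai model, and none has been ruled out.

In this paper we answer the question negatively, under a standard cryptographic assumption. We also show, with no assumption, that the problem is equivalent to a central problem of computational learning theory. An efficient trader for any one positive commission would agnostically learn juntas and decision trees of logarithmic depth, under every distribution. Conversely, an efficient online learner for short conjunctions would give an efficient trader.

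**Why non-concavity is not enough.** Hardness of finding the best CRP would not settle the question. A trader need not follow any CRP: it may trade rarely, or exploit patterns that no CRP can use. We therefore build a market in which every trader's profit comes from predicting a label, while the commissions paid by a CRP compute a nonlinear function of the example. Any trader with low regret then yields a weak learner, and boosting makes that learner strong.

**Tools from earlier work.** We describe commissions by shadow prices, a standard device in finance [11]. That a nonlinear function of a sum of bits correlates with their parity is familiar from hardness results for halfspaces [12]. Both reductions stack online learners in layers and train each on linear losses. This design comes from online gradient boosting [2] and its extension to problems with state [1]. The boosting step of our first reduction is a version of the method in [5]. The second reduction finds an approximate equilibrium by averaging no-regret iterates, as is done for expected variational inequalities [20].

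Section 2 defines the two problems, and Section 3 states the reductions. Section 4 proves the main one. Section 5 derives the lower bounds.

## 2 Background and Setup

We write $\Delta$ for the simplex in $\mathbb R^n$ and $\mathbf 1$ for the all-ones vector. The product $x\circ y$ and the quotient $x/y$ of vectors are coordinatewise. Logarithms are natural unless marked otherwise.

Algorithms know the horizon $T$ and may be randomized. Regret bounds need only hold in expectation on each fixed input sequence. Running time counts arithmetic operations over all $T$ rounds.

### 2.1 Portfolios with Commissions

Fix $c\in(0,1/2]$. Selling one dollar of an asset yields $1-c$ dollars to spend on other assets. Charging for purchases instead, as in [3], only reparametrizes $c$. Holdings $U\in\mathbb R^n_{\ge0}$ can thus be exchanged for $H\in\mathbb R^n_{\ge0}$ when
$$\sum_i (H_i-U_i)_+\le(1-c)\sum_i(U_i-H_i)_+ .$$

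Let $P=[1-c,1]^n$ be the set of *shadow prices*. The left side minus the right side equals $\max_{p\in P}\langle p,H-U\rangle$. So the largest multiple of $b\in\Delta$ obtainable from $U$ is $V(U,b)\,b$, where
$$V(U,b)=\min_{p\in P}\frac{\langle p,U\rangle}{\langle p,b\rangle}\ \ge\ \frac{\|U\|_1}{2}. \tag{1}$$

A trader starts from $U_1=\mathbf 1/n$. In round $t$ it chooses $b_t\in\Delta$, observes price relatives $x_t\in(0,\infty)^n$, and moves to
$$U_{t+1}=V(U_t,b_t)\; b_t\circ x_t .$$
Choosing $b_t\propto U_t$ means not trading, and costs nothing. The final wealth is $W=\|U_{T+1}\|_1$. Let $W(b)$ be the final wealth of the CRP that always chooses $b$. The trader has **regret $R$** if, on every market,
$$\max_{b\in\Delta}\log W(b)-\mathbb E\log W\le R .$$

**Lemma 2.1.** *For any $p_1,\dots,p_{T+1}\in P$, put*
$$\Lambda=\sum_{t=1}^T\log\frac{\langle p_{t+1}\circ x_t,b_t\rangle}{\langle p_t,b_t\rangle}.$$

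1. *Every trader satisfies $\log W\le\Lambda+\log2$.*
2. *If $b_t\equiv b$ and each $p_{t+1}$ attains the minimum in $V(b\circ x_t,b)$, then $\log W(b)\ge\Lambda-\log 4$.*

*Proof.* By (1),
$$\langle p_{t+1},U_{t+1}\rangle=V(U_t,b_t)\langle p_{t+1}\circ x_t,b_t\rangle\le\langle p_t,U_t\rangle\frac{\langle p_{t+1}\circ x_t,b_t\rangle}{\langle p_t,b_t\rangle}.$$
Part 1 follows because $\langle p_1,U_1\rangle\le1$ and $W\le2\langle p_{T+1},U_{T+1}\rangle$.

In part 2, the inequality is an equality for $t\ge2$, since $U_t$ is a multiple of $b\circ x_{t-1}$. It remains to use $V(U_1,b)\langle p_1,b\rangle\ge1/4$ and $W\ge\langle p_{T+1},U_{T+1}\rangle$. ∎

### 2.2 Agnostic Online Learning

In round $t$ a learner sees $z_t\in\{\pm1\}^d$, predicts $h_t\in[-1,1]$, and receives a label $g_t\in[-1,1]$. It has **regret $Q$** for a class $\mathcal F$ if, on every sequence,
$$\max_{f\in\mathcal F}\sum_t g_tf(z_t)-\mathbb E\sum_t g_th_t\le Q .$$
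For labels $\pm1$, this is twice the usual regret in expected mistakes. Always predicting $0$ gives $Q=T$.

For $k\ge1$ we consider three nested classes of $\pm1$-valued functions:

- *$k$-conjunctions*: the two constants and the ANDs of at most $k$ bits;
- *$k$-juntas*: the functions that depend on at most $k$ bits;
- *decision trees of depth at most $k$*.

**Definition 2.2 (Efficiency).** A trader is *efficient* if there are constants $C\ge1$ and $\theta\in(0,1)$ such that, for all $n\ge2$ and all $T$, it has running time $(nT)^C$ and regret $n^CT^{1-\theta}$. A learner is *efficient* if the same holds with $d2^k$ in place of $n$.

We use the standard guarantee for projected online gradient descent (OGD) [21]. Consider $T$ linear losses with gradients of norm at most $G$, on a closed convex set of diameter $D$. With step $D/(G\sqrt T)$, the regret is at most $DG\sqrt T$, however the losses are generated.

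## 3 Algorithms and Main Results

We give one black-box reduction in each direction.

| Reduction | Given | Produces | Regret |
|---|---|---|---|
| Trade2Learn | trader with regret $R$ | learner for depth-$k$ trees | $(200/c)^{k+1}\sqrt{RT}$ |
| Learn2Trade | learner for $k$-conjunctions with regret $Q$ | trader | $24n^2\sqrt{QT}+4nT/L+2c^{k+1}T$ |

*Table 1: The two reductions. The integer $L$ is a discretization parameter.*

### 3.1 *Trade2Learn*: From Trading to Learning

Let $\mathcal A$ be a trader on $n=6(d+1)$ assets with regret $R\in[1,T]$. We give every example an extra constant bit $z_0=1$. The assets are divided into baskets of three, indexed by $(\ell,\sigma)\in\{0,\dots,d\}\times\{\pm1\}$.

A set $A$ of assets *encodes* $z$ if it contains exactly $(3+\sigma z_\ell)/2$ assets of each basket $(\ell,\sigma)$. For an asset $i$ in basket $B$, define
$$p(A)_i=1-c\,\mathbb 1[i\in A],\qquad \xi(A)_i=\mathbb 1[i\in A]-\frac{|A\cap B|}{3}.$$

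> **Algorithm 1: Simulated market**
>
> Set $\delta=\frac c{60}\sqrt{R/T}$. For $t=1,\dots,T$:
> 1. Receive $z_t$. Draw a fresh, uniformly random set $A_t$ that encodes it. Put $p_t=p(A_t)$ and $\xi_t=\xi(A_t)$.
> 2. If $t>1$, give $\mathcal A$ the price relatives $x_{t-1}=\big(p_{t-1}+\delta g_{t-1}\mathbf 1+\frac c2\xi_t\big)/p_t$.
> 3. Obtain $b_t$ from $\mathcal A$, and output $\rho_t=1/\langle p_t,b_t\rangle\in[1,2]$.
> 4. Receive the label $g_t$.

Two simulated markets with opposite labels form a weak learner, whose predictions may lie far outside $[-1,1]$. The next algorithm boosts it. We write $\Pi$ for Euclidean projection.

> **Algorithm 2: Trade2Learn**
>
> Set $K=(132/c)^k$. For each layer $j\in[T]$, keep two copies of Algorithm 1. All copies use independent coins. For $t=1,\dots,T$:
> 1. Give $z_t$ to all copies. From the outputs of layer $j$, form $h^j_t=\frac K2(\rho_t^{j,+}-\rho_t^{j,-})$.
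> 2. Predict $h_t=\Pi_{[-1,1]}\big(\frac1T\sum_j h^j_t\big)$.
> 3. Receive $g_t$. Write $g_t=y_t|g_t|$ with $y_t\in\{\pm1\}$, and set $w^1_t=1$.
> 4. For $j=1,\dots,T$, give the label $\pm w_t^jg_t$ to copy $(j,\pm)$, and set $w^{j+1}_t=\Pi_{[0,1]}\big(w^j_t-\frac{y_th^j_t-1}{K\sqrt T}\big)$.

**Theorem 3.1.** *Suppose $\mathcal A$ has regret $R\in[1,T]$ and running time $\tau$ on $n=6(d+1)$ assets. Then Algorithm 2 runs in time $O(T\tau+nT^2)$. Its regret for depth-$k$ decision trees on $d$ bits is at most*
$$(200/c)^{k+1}\sqrt{RT}.$$
*The guarantee of $\mathcal A$ is needed only for price relatives in $[1-\frac32c,\,1+3c]$.*

The proof is in Section 4. The last sentence of the theorem shows that the hardness does not depend on crashes or large price moves.

### 3.2 *Learn2Trade*: From Learning to Trading

Fix an integer $L\ge1$. Let $\mathcal L$ be a learner for $k$-conjunctions on $nL$ bits, with regret $Q\in[1,T]$.

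Call $p\in P$ a *grid price* if each $L(1-p_i)/c$ is an integer. Encode it by bits $z(p)_{i,\ell}$, for $i\in[n]$ and $\ell\in[L]$, which equal $+1$ exactly when $p_i\le1-c\ell/L$.

The labels below depend on the learners' own predictions. We therefore use *averaged copies* of $\mathcal L$, following the usual idea of redrawing the coins in each round [6, Ch. 4]. An averaged copy stores its history. To predict, it runs $\mathcal L$ afresh $T^2$ times on that history and the new example, and returns the mean of the final predictions.

Labels also arrive one round late, so odd and even rounds use separate copies [19]. We write $\operatorname{avg}_j$ for $\frac1T\sum_{j=1}^T$.

> **Algorithm 3: Learn2Trade**
>
> Set $\lambda=\sqrt{Q/T}$ and $\eta=c/(2\sqrt{nT})$. Keep an averaged copy for each $(i,j,\pi)\in[n]\times[T]\times\{0,1\}$. For $t=1,\dots,T$:
> 1. Put $u_t=U_t/\|U_t\|_1$ and $q^1_t=\mathbf 1$.
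> 2. For $j=1,\dots,T$:
>    - Round $q^j_t$ to a nearest grid price $p^j_t$.
>    - For each $i$, query copy $(i,j,t\bmod2)$ on $z(p^j_t)$. Map its answer by $h\mapsto(1+h)/2$ to get $h^j_{t,i}\in[0,1]$.
>    - Set $G^j_t=\langle p^j_t,u_t\rangle h^j_t-\langle p^j_t,h^j_t\rangle u_t$ and $q^{j+1}_t=\Pi_P(q^j_t+\eta G^j_t)$.
> 3. If $t>1$, give each copy $(i,j,(t-1)\bmod 2)$ the label $\frac{\lambda}{4n}e^j_{t-1,i}$, defined in (2).
> 4. Put $D_t=\lambda\mathbf 1+\operatorname{avg}_j\langle p^j_t,u_t\rangle h^j_t$. Choose $b_t=D_t/\|D_t\|_1$ and observe $x_t$.

With $v_t=V(u_t,b_t)$ and $p^j_{T+1}=\mathbf 1$, the labels are defined by
$$a_t=\operatorname{avg}_j\frac{p^j_{t+1}\circ x_t}{v_t\langle p^j_{t+1}\circ x_t,b_t\rangle},\qquad e^j_t=\langle p^j_t,u_t\rangle a_t-p^j_t. \tag{2}$$

**Theorem 3.2.** *Algorithm 3 uses $O(nT^4)$ runs of $\mathcal L$ and $\mathrm{poly}(n,L,T)$ further operations. On arbitrary markets its regret is at most*
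$$24n^2\sqrt{QT}+\frac{4nT}{L}+2c^{k+1}T .$$

The proof is in the Appendix. Together, the theorems give the equivalence.

**Corollary 3.3.** *For each fixed $c\in(0,1/2]$, the following are equivalent.*

1. *There is an efficient trader at commission $c$.*
2. *There is an efficient learner for depth-$k$ decision trees.*
3. *There is an efficient learner for $k$-juntas.*
4. *There is an efficient learner for $k$-conjunctions.*

*Proof.* For $1\Rightarrow2$, apply Theorem 3.1 with $R=n^CT^{1-\theta}$. The factor $(200/c)^{k+1}$ is polynomial in $2^k$. If $R>T$, predicting $0$ already meets the bound of the theorem.

The implications $2\Rightarrow3\Rightarrow4$ hold by inclusion.

For $4\Rightarrow1$, put $\theta'=\theta/(4C)$, $L=\lceil T^{\theta'}\rceil$ and $k=\lfloor\theta'\log_2T\rfloor+1$. Then $nL2^k\le4nT^{2\theta'}$, so regret $Q=\min\{T,(4n)^CT^{1-\theta/2}\}$ is available in polynomial time. Each term in Theorem 3.2 is then at most $\mathrm{poly}(n)\,T^{1-\theta'}$. ∎

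## 4 Proof of Theorem 3.1

Define
$$\varphi(s)=\frac1{1-c/2-cs/24},\qquad \Phi=\{z\mapsto\varphi(\langle v,z\rangle):\ v\in\mathbb R^{d+1},\ \|v\|_1\le1\}.$$
On $[-1,1]$ we have $1\le\varphi\le3/2$. We show that Algorithm 1 competes with $\Phi$, express trees through $\Phi$, and then analyze the booster.

**Lemma 4.1.** *On every fixed sequence $(z_t,g_t)_{t\le T}$, and for every $F\in\operatorname{conv}\Phi$, Algorithm 1 satisfies*
$$\sum_tg_tF(z_t)-\mathbb E\sum_tg_t\rho_t\le\frac{185}c\sqrt{RT}.$$

*Proof.* By linearity we may take $F=\varphi(\langle v,\cdot\rangle)$. For the analysis, let $z_{T+1}$ be all ones, and define $A_{T+1}$ and $x_T$ by the same rules.

*The market.* Entries of $\xi_{t+1}$ lie in $\{\frac13,\frac23\}$ on $A_{t+1}$, and in $\{-\frac13,-\frac23\}$ elsewhere. Since $\delta\le c/60$,
$$x_{t,i}\ge\frac{1-c-\delta+c/6}{1-c}\ge1+\frac{3c}{20}\quad\text{for } i\in A_{t+1}, \tag{3}$$
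$$x_{t,i}\le1+\delta-\frac c6\le1-\frac{3c}{20}\quad\text{for } i\notin A_{t+1}. \tag{4}$$
Every entry lies between $1-c-\delta-c/3$ and $(1+\delta+c/3)/(1-c)$. It therefore lies in $[1-\frac32c,1+3c]$, and in particular is positive.

*The comparator.* Give basket $(\ell,\sigma)$ the weight
$$\beta_{\ell,\sigma}=\frac{(\sigma v_\ell)_+}{4}+\frac{1-\|v\|_1/4}{2(d+1)},$$
and let $b$ split this weight equally among the basket's three assets. The weights sum to one, and $\beta_{\ell,+}-\beta_{\ell,-}=v_\ell/4$.

On basket $(\ell,\sigma)$, the mean of $p_t$ is $1-c/2-c\sigma z_{t,\ell}/6$, and the mean of $\xi_{t+1}$ is zero. Therefore
$$\langle p_t,b\rangle=1-\frac c2-\frac c{24}\langle v,z_t\rangle=\frac1{F(z_t)},\qquad
\langle p_{t+1}\circ x_t,b\rangle=\langle p_t,b\rangle+\delta g_t. \tag{5}$$

Let $\omega=\langle p_{t+1}\circ x_t,b\rangle/\langle p_{t+1},b\rangle$. By (5),
$$|\omega-1|\le\frac32\Big(\frac c{12}+\delta\Big)\le\frac{3c}{20}.$$
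By (3) and (4), the vector $b\circ x_t-\omega b$ is nonnegative on $A_{t+1}$ and nonpositive elsewhere. Its inner product with $q\in P$ is thus smallest at $q=p_{t+1}$, where it equals zero. In other words, $p_{t+1}$ attains the minimum in $V(b\circ x_t,b)$.

Now apply part 2 of Lemma 2.1, equation (5), and the bound $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. For every outcome of the random sets,
$$\log W(b)\ge\delta\sum_tg_tF(z_t)-\frac94\delta^2T-\log4. \tag{6}$$

*The trader.* Part 1 of Lemma 2.1 and $\log(1+s)\le s$ give
$$\log W\le\log2+\sum_t\rho_t\Big(\delta g_t+\frac c2\langle\xi_{t+1},b_t\rangle\Big).$$
The pair $(\rho_t,b_t)$ is determined by $A_1,\dots,A_t$ and the coins of $\mathcal A$. The vector $\xi_{t+1}$ is independent of these and has mean zero. Hence
$$\mathbb E\log W\le\log2+\delta\,\mathbb E\sum_tg_t\rho_t. \tag{7}$$

The market is independent of the coins of $\mathcal A$, so $\mathbb E\log W(b)-\mathbb E\log W\le R$. By (6) and (7), the left side of the lemma is at most
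$$\frac{R+\log8}{\delta}+\frac94\delta T\le\Big(\frac{184.8}c+\frac{3c}{80}\Big)\sqrt{RT}\le\frac{185}{c}\sqrt{RT}.$$
Here we used $R+\log 8\le3.08R$. ∎

**Lemma 4.2.** *Every depth-$k$ decision tree $f$ can be written, on inputs with $z_0=1$, as $\frac K2(F^+-F^-)$ with $F^\pm\in\operatorname{conv}\Phi$.*

*Proof.* The set $\mathcal D=\operatorname{conv}\Phi-\operatorname{conv}\Phi$ is convex and symmetric. Fix a set $S$ of $r\in[k]$ bits, and write $\chi_S(z)=\prod_{\ell\in S}z_\ell$. For uniform $\sigma\in\{\pm1\}^S$, define
$$\gamma_r=\mathbb E\Big[\chi_S(\sigma)\,\varphi\Big(\frac1r\sum_{\ell\in S}\sigma_\ell\Big)\Big].$$

Expand $\varphi$ as a geometric series. The coefficient of $s^m$ is at least $(c/24)^m$. Each monomial in $\sigma$ has mean $0$ or $1$, so every term contributes a nonnegative amount to $\gamma_r$. The term $m=r$ gives
$$\gamma_r\ge\Big(\frac c{24}\Big)^r\frac{r!}{r^r}\ge\Big(\frac c{24e}\Big)^r\ge\Big(\frac c{66}\Big)^k.$$

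The substitution $\sigma_\ell\mapsto\sigma_\ell z_\ell$ shows that, for every $z$,
$$\mathbb E\Big[\chi_S(\sigma)\,\varphi\Big(\frac1r\sum_{\ell\in S}\sigma_\ell z_\ell\Big)\Big]=\gamma_r\chi_S(z).$$
Conditioning on the sign $\chi_S(\sigma)$ gives $2\gamma_r\chi_S\in\mathcal D$. Thus $\pm\chi_S\in\frac12(66/c)^k\mathcal D$. This also covers the constant function, which equals $\chi_{\{0\}}$.

Finally, $f$ is a signed sum of at most $2^k$ leaf indicators. Each indicator is a product of at most $k$ factors $(1\pm z_\ell)/2$, and so is an average of signed parities of at most $k$ bits. Hence $f\in2^k\cdot\frac12(66/c)^k\mathcal D=\frac K2\mathcal D$. ∎

*Proof of Theorem 3.1.* Fix the input sequence and a tree $f$. By induction on $j$, the weights $w^j_1,\dots,w^j_T$ depend only on the coins of the layers before $j$. Given those coins, layer $j$ faces a fixed sequence.

Apply Lemma 4.1 to its two copies, with the functions $F^+$ and $F^-$ of Lemma 4.2. Adding the two bounds and multiplying by $K/2$ gives
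$$\mathbb E\sum_tw^j_tg_t\big(f(z_t)-h^j_t\big)\le\frac{185K}c\sqrt{RT}. \tag{8}$$

Within round $t$, the weights run OGD on $[0,1]$ with gradients $y_th^j_t-1$, which have magnitude at most $K$. Writing $\bar h_t=\operatorname{avg}_jh^j_t$, we get
$$\operatorname{avg}_jw^j_t(y_th^j_t-1)\le\min\{0,\,y_t\bar h_t-1\}+\frac K{\sqrt T}\le y_th_t-1+\frac K{\sqrt T}.$$
Multiply by $|g_t|$, sum over $t$, and use (8):
$$\mathbb E\sum_t(g_th_t-|g_t|)\ge\mathbb E\operatorname{avg}_j\sum_tw^j_t\big(g_tf(z_t)-|g_t|\big)-\frac{185K}c\sqrt{RT}-K\sqrt T.$$

Since $g_tf(z_t)-|g_t|\le0$ and $w^j_t\le1$, replacing every weight by $1$ can only decrease the right side. The regret is therefore at most
$$K\Big(\frac{185}c+1\Big)\sqrt{RT}\le(200/c)^{k+1}\sqrt{RT}.$$
There are $2T$ copies, and each costs $\tau+O(nT)$ operations. ∎

**Remark on precision.** The hard markets do not need long numbers. One may round each label given to Algorithm 1 to a multiple of $1/T$, which changes the bound of Lemma 4.1 by at most $1$. One may also round $\delta$ down by at most one percent. The constant $200$ absorbs both changes. For fixed rational $c$, all price relatives are then rationals of $O(\log T)$ bits.

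## 5 Case Studies

### 5.1 Noisy Linear Equations

A sample is a pair $(a,y)$ with $a$ uniform in $\mathbb Z_q^m$. In the *null* case, $y$ is uniform in $\mathbb Z_q$ and independent of $a$. In the *planted* case, $y=\langle a,s\rangle+\nu$, where $s$ is a fixed secret and the independent noise satisfies $\mathbb E\cos(2\pi\nu/q)\ge\mu>0$. The task is to tell the two cases apart with probability $2/3$, given independent samples.

For $q=2$ and constant $\mu$, this is learning parity with noise (LPN). The best running time known to us is $2^{O(m/\log m)}$ [4]. For larger $q$, it includes the learning with errors problem [16].

**Corollary 5.1.** *Suppose there is an efficient trader for some fixed $c\in(0,1/2]$. Then the problem above can be solved in time $2^{O(\sqrt{m\log q})}\,\mathrm{poly}(q,1/\mu)$. In particular, LPN with any constant noise rate below $1/2$ can be solved in time $2^{O(\sqrt m)}$.*

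*Proof.* We use the familiar device of enumerating the secret block by block. Let $k=\lceil\sqrt{m\log_2q}\rceil$. Split the coordinates into $k$ possibly empty blocks, each of size at most $\lceil m/k\rceil$.

Turn a sample into a labelled example as follows. For each block $j$ and each candidate $s'$ for that block of the secret, draw an independent $\pm1$ bit with mean $\cos(2\pi\langle a^{(j)},s'\rangle/q)$. This gives $d\le kq2^k$ bits. The label is $g=\cos(2\pi y/q)$.

In the planted case, let $f$ be the parity of the $k$ bits belonging to the true blocks $s^{(j)}$. It is a $k$-junta. The angles $\vartheta_j=2\pi\langle a^{(j)},s^{(j)}\rangle/q$ are independent, so
$$\mathbb E[gf]=\operatorname{Re}\Big(\mathbb Ee^{2\pi\mathrm i\nu/q}\prod_{j=1}^k\frac{1+\mathbb Ee^{2\mathrm i\vartheta_j}}2\Big)\ge\mu2^{-k}.$$
The inequality holds because each $\vartheta_j$ is uniform on a subgroup of the circle, so $\mathbb Ee^{2\mathrm i\vartheta_j}\in\{0,1\}$.

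By Corollary 3.3, for some $T=\mathrm{poly}(d,2^k,1/\mu)$ we have a learner with regret at most $\mu2^{-k-1}T$. Its average gain $\frac1T\sum_tg_th_t$ lies in $[-1,1]$. In the planted case, this gain has mean at least $\mu2^{-k-1}$. In the null case it has mean zero, since each $g_t$ is centered and independent of $h_t$. Averaging $O(4^k/\mu^2)$ independent runs separates the cases. ∎

### 5.2 Sparse Parities and the Exponent of the Running Time

In the *sparse parity problem*, examples are uniform on $\{\pm1\}^d$. Either the labels are independent fair signs, or they equal a fixed parity of $k$ bits, flipped independently with probability $1/4$.

The sparse parity conjecture says that distinguishing these cases takes time $d^{\Omega(k)}$ for $k\le\log d$. The known algorithms, for this problem and even for noiseless juntas, improve on exhaustive search only by a constant factor in the exponent [14, 18].

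**Corollary 5.2.** *Let $1/n\le\varepsilon\le c$ and $\kappa=\log(1/\varepsilon)/\log(1/c)$.*

1. *Let $n=6(d+1)$, and suppose a trader with running time $\tau$ has regret $\varepsilon T$ at some horizon $T\ge1/\varepsilon$. Then the sparse parity problem can be solved in time $O(\tau^2)$ for every $k\ge1$ with*
$$k+1\le\frac{\log(1/(16\varepsilon))}{2\log(200/c)} .$$
2. *For some $T=\mathrm{poly}(n)$, a trader achieves regret $\varepsilon T$ in time $n^{O(\kappa)}$.*

*Under the sparse parity conjecture, the optimal running time is therefore $n^{\Theta(\kappa)}$ whenever $\kappa$ exceeds an absolute constant.*

*Proof.* For part 1, Theorem 3.1 with $R=\varepsilon T$ gives a learner with regret at most $T/4$. The planted parity has mean gain $1/2$ per round. So the learner's average gain has mean at least $1/4$ in the planted case, and mean zero in the null case. A constant number of runs suffices. Each takes time $O(\tau^2)$, since writing $T$ portfolios already forces $\tau\ge nT$.

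For part 2, apply Theorem 3.2 with $L=\lceil16n/\varepsilon\rceil$ and $k=\lceil\log(8/\varepsilon)/\log(1/c)\rceil=O(\kappa)$. Its last two terms sum to at most $\varepsilon T/2$. Let $\mathcal L$ be Hedge [9] over the $n^{O(k)}$ conjunctions, which has regret $Q=O(\sqrt{Tk\log n})$. The first term is at most $\varepsilon T/2$ for a suitable $T=O(n^8k\log n/\varepsilon^4)$.

For the last claim, note that $\log(200/c)\le9\log(1/c)$. Part 1 therefore permits $k=\Omega(\kappa)$ once $\kappa$ is large enough. ∎

For fixed $c$ and $\varepsilon=1/n$, this running time is $n^{\Theta(\log n)}$.

## 6 Conclusions

Commissions leave the order of the universal portfolio's regret unchanged, but they make the computational problem equivalent to agnostic online learning of juntas. The equivalence is unconditional and holds for every fixed $c\in(0,1/2]$. The impossibility of an efficient trader rests on the assumption that LPN has no $2^{O(\sqrt m)}$-time algorithm, and the tight exponent rests on the sparse parity conjecture. We have not optimized the polynomial losses in either reduction.

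## A Appendix

### A.1 Proof of Theorem 3.2

Fix a market and a CRP $b$, and let $U^b_t$ be its holdings.

**Step 1: the labels are valid.** By (2), we have $a_t\ge0$ and $\langle a_t,b_t\rangle=1/v_t\le2$. Also $\|D_t\|_1\le2n$, so $b_{t,i}\ge\lambda/(2n)$. Hence $a_{t,i}\le4n/\lambda$, and
$$-1\le e^j_{t,i}\le4n/\lambda. \tag{9}$$
All labels therefore lie in $[-1,1]$.

**Step 2: linearizing the regret.** Define
$$\Psi_t=\operatorname{avg}_j\log\frac{\langle p^j_t,U^b_t\rangle}{\langle p^j_t,U_t\rangle}.$$
Then $\Psi_1=0$ and $\Psi_{T+1}=\log W(b)-\log W$. By the update of the holdings and Jensen's inequality,
$$\Psi_{t+1}\le\log\frac{V(U^b_t,b)}{\|U_t\|_1}+\log\langle a_t,b\rangle .$$
For each $j$, equation (1) gives
$$\frac{V(U^b_t,b)}{\|U_t\|_1}\le\frac{\langle p^j_t,U^b_t\rangle}{\langle p^j_t,U_t\rangle}\cdot\frac{\langle p^j_t,u_t\rangle}{\langle p^j_t,b\rangle}.$$
Take logarithms and average over $j$. With $s^j_t=1-\langle p^j_t,b\rangle\in[0,c]$, and using $\log x\le x-1$,
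$$\Psi_{t+1}-\Psi_t\le\operatorname{avg}_j\log\frac{\langle p^j_t,u_t\rangle\langle a_t,b\rangle}{\langle p^j_t,b\rangle}\le\operatorname{avg}_j\frac{\langle e^j_t,b\rangle}{1-s^j_t}. \tag{10}$$

**Step 3: the learners gain little in total.** Fix a round and drop the index $t$. We have $\|G^j\|_2\le\|G^j\|_1\le2n$ and $\langle p^j,G^j\rangle=0$. Since $\|q^j-p^j\|_\infty\le c/L$, it follows that $\langle q^j,G^j\rangle\le n/L$.

The set $P$ has diameter $c\sqrt n$. So the OGD bound gives, for every $q\in P$,
$$\operatorname{avg}_j\langle q,G^j\rangle\le\frac nL+\frac{n^{3/2}}{\sqrt T}.$$
Put $M=\operatorname{avg}_j\langle p^j,h^j\rangle$ and $\zeta=n\lambda+n/L+n^{3/2}/\sqrt T$. Because $\operatorname{avg}_jG^j=D-\lambda\mathbf 1-Mu$, we obtain
$$\langle q,D\rangle\le M\langle q,u\rangle+\zeta .$$

Choose $q$ to attain the minimum in $v=V(u,D/\|D\|_1)$. Since $\langle q,u\rangle\ge1/2$,
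$$\langle a,D\rangle=\frac{\|D\|_1}v=\frac{\langle q,D\rangle}{\langle q,u\rangle}\le M+2\zeta.$$
Consequently
$$\operatorname{avg}_j\langle e^j,h^j\rangle=\langle a,D-\lambda\mathbf 1\rangle-M\le2\zeta. \tag{11}$$

**Step 4: no conjunction gains much.** The exact mean prediction of $\mathcal L$ is a deterministic function of its history and current example. Gains are linear, so these mean predictions have regret at most $Q$ on every sequence. This includes sequences generated adaptively. It also includes shorter sequences, by padding with zero labels.

Given its history and example, an averaged copy misses the exact mean by at most $1/T$ in expectation. Its expected regret in Algorithm 3 is thus at most $Q+1\le2Q$.

Let $f$ be a $k$-conjunction, rescaled to take values in $\{0,1\}$. Undoing the scalings, each copy $(i,j,\pi)$ satisfies
$$\mathbb E\sum_{t\equiv\pi\ (\mathrm{mod}\ 2)}e^j_{t,i}\big(f(z(p^j_t))-h^j_{t,i}\big)\le\frac{4nQ}\lambda .$$
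Use this bound with $f$ for one asset $i$, and with the zero function for every other asset. Sum over the assets and over $\pi$, average over $j$, and apply (11):
$$\mathbb E\sum_t\operatorname{avg}_j e^j_{t,i}\,f(z(p^j_t))\le\Gamma:=2\zeta T+\frac{8n^2Q}\lambda. \tag{12}$$

**Step 5: expanding the denominator.** By the definition of the encoding,
$$\frac{s^j_t}c=\sum_{i,\ell}\frac{b_i}L\,\mathbb 1\big[z(p^j_t)_{i,\ell}=1\big].$$
So for $0\le r\le k$, the power $(s^j_t/c)^r$ is a convex combination of $\{0,1\}$-valued $k$-conjunctions of $z(p^j_t)$. Its coefficients do not depend on $t$, $j$, or the coins. Averaging (12) with these coefficients, and with weights $b_i$ over the assets, gives
$$\mathbb E\sum_t\operatorname{avg}_j(s^j_t)^r\langle e^j_t,b\rangle\le c^r\,\Gamma. \tag{13}$$

By (9), $\langle e^j_t,b\rangle+1\ge0$. Hence
$$\frac{\langle e^j_t,b\rangle}{1-s^j_t}\le\sum_{r=0}^k(s^j_t)^r\langle e^j_t,b\rangle+2c^{k+1}\big(\langle e^j_t,b\rangle+1\big).$$
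Sum (10) over $t$ and apply (13). Since $c\le1/2$,
$$\log W(b)-\mathbb E\log W\le\Big(\sum_{r=0}^kc^r+2c^{k+1}\Big)\Gamma+2c^{k+1}T\le2\Gamma+2c^{k+1}T.$$
With $\lambda=\sqrt{Q/T}$ and $Q\ge1$, we have $\Gamma\le12n^2\sqrt{QT}+2nT/L$. This proves the regret bound.

Finally, the algorithm makes $nT^2$ queries, and each uses $T^2$ runs of $\mathcal L$. ∎
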